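# Lower Bounds on the Number of Interventions for Multi-Logit Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-logit regression gives a parsimonious model for a discrete Bayesian network. Gu, Fu and Zhou proved that, for natural parameters, its causal directed acyclic graph (DAG) is identifiable if each of the $p$ nodes is perturbed. Since the model is not closed under reordering the variables, one might expect far fewer interventions to suffice. We study the worst case for fully observed networks under hard interventions, when all targets are chosen at once with exact knowledge of the observational distribution. For faithful binary networks with $p\ge3$, the answer is exactly $\lfloor 3p/4\rfloor$ single-node interventions, or two experiments with unrestricted targets. Our main result is that this saving essentially disappears at a bounded number of levels. We construct faithful multi-logit networks with four levels that require $\lceil\log_2p\rceil-1$ experiments, and with sixteen levels that require $p-3$ single-node interventions. These bounds are within one and two, respectively, of what suffices for unrestricted probability tables.

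## 1 Introduction

A causal Bayesian network describes a system of random variables by a directed acyclic graph (DAG) and one conditional distribution for each node. Different DAGs may produce the same observational distribution, so learning the graph generally calls for experiments. For discrete data, Gu, Fu and Zhou (2019) modeled each conditional distribution by multi-logit regression and estimated the DAG by penalized likelihood. Their identifiability and consistency theorems assume interventional data on every node. This is an expensive requirement, and we ask how far it can be relaxed.

Two lines of earlier work bear on the question. The first counts experiments in models where Markov equivalent DAGs define the same distributions. There, $p-1$ single-node interventions are sufficient and in the worst case necessary (Eberhardt et al. 2006), and logarithmically many experiments suffice if several nodes may be perturbed together (Eberhardt et al. 2005). Given the Markov equivalence class, the exact number of such experiments is $\lceil\log_2\omega\rceil$, where $\omega$ is the size of the largest clique of unoriented edges (Hauser and Bühlmann 2014).

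The second line uses the form of the conditional distributions. Markov equivalent DAGs need not define the same distributions under logistic regression (Heckerman 1998), so observational data can orient more edges than conditional independence does. Mishra and Mitra (2026) established results of this kind for mixed ordinal and exponential family networks. Deng et al. (2026) showed that a penalized estimator recovers a sparsest generalized linear DAG, without determining how many experiments are needed to choose among the sparsest DAGs.

The lower bounds of the first line do not carry over to the multi-logit model. They rely on distributions that fit the model in every order of the variables, whereas changing the order usually creates interactions that multi-logit regression excludes. In fact, we show that these bounds are false for faithful binary networks, where two experiments always suffice.

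Our main result is that the classical bounds return, up to additive constants, once a few more levels are allowed (Table 1). To our knowledge, this is the first lower bound on the number of unrestricted experiments that grows with $p$ for faithful multi-logit networks with a bounded number of levels. The proof constructs a distribution with no conditional independence relations in which a node can move arbitrarily far through the causal order while every conditional distribution stays multi-logit.

*Table 1. Worst-case number of experiments for faithful networks on $p\ge6$ nodes, with all targets chosen at once from the observational distribution. The last row is classical.*

| Model | Single-node targets | Arbitrary targets |
|---|---|---|
| Multi-logit, 2 levels | $\lfloor 3p/4\rfloor$ | $2$ |
| Multi-logit, at most 4 levels | $\ge\lfloor 3p/4\rfloor$ | $\ge\lceil\log_2p\rceil-1$ |
| Multi-logit, at most 16 levels | $\ge p-3$ | $\ge\lceil\log_2p\rceil-1$ |
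| Product multinomial | $p-1$ | $\lceil\log_2p\rceil$ |

Section 2 sets up the design problem and Section 3 states the results. Section 4 gives the main construction, and Section 5 discusses what remains open. The other proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Multi-logit representations

Let $P$ be a strictly positive distribution of discrete variables $X_1,\ldots,X_p$, each with at least two levels. There are no hidden variables. The conditional distribution of $X_j$ given $X_S$ is *multi-logit* if, as a function of $x_j$,
$$
P(x_j\mid x_S)\propto\exp\Big\{f_0(x_j)+\sum_{i\in S}f_i(x_j,x_i)\Big\} \tag{1}
$$
for some real functions $f_0$ and $f_i$. This is the model of Gu et al. (2019), written without dummy variables. Denote the parent set of $j$ in a DAG $\mathcal G$ by $\Pi_j^{\mathcal G}$.

**Definition 1 (Representation).** A DAG $\mathcal G$ is a *representation* of $P$ if $P(x)=\prod_jP(x_j\mid x_{\Pi_j^{\mathcal G}})$, every factor is multi-logit, and every factor depends on each of its parents.

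An order of the nodes is *admissible* if each variable is multi-logit given all its predecessors. Such an order determines a representation, in which the parents of a node are the predecessors on which its conditional distribution depends.

A representation is *faithful* if the conditional independence relations of $P$ are exactly its $d$-separations. We impose this condition on the observational distribution only. Let $\mathcal F(P)$ be the set of faithful representations. They are Markov equivalent, which means that they have the same skeleton and v-structures (Verma and Pearl 1990).

Following Gu et al. (2019), a representation is *natural* if, whenever $i$ is an ancestor of $j$, the distribution of $X_j$ under an intervention on $X_i$ varies with the value assigned to $X_i$. Let $\mathcal N(P)$ be the set of natural representations.

### 2.2 Experimental designs

An experiment with *target* $\mathcal M\subset\{1,\ldots,p\}$ sets $X_{\mathcal M}$ to values chosen by the experimenter. With unlimited data at all such values, it reveals
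$$
F_{\mathcal G,\mathcal M}(x)=\prod_{j\notin\mathcal M}P(x_j\mid x_{\Pi_j^{\mathcal G}}). \tag{2}
$$
A *design* is a collection of targets. It may depend on $P$, but not on the outcomes of experiments.

**Definition 2 (Identifying design).** A design *identifies* a set $\mathcal R$ of representations of $P$ if, for any distinct $\mathcal G,\mathcal H\in\mathcal R$, it has a target $\mathcal M$ with $F_{\mathcal G,\mathcal M}\ne F_{\mathcal H,\mathcal M}$. Let $e(\mathcal R)$ be the smallest size of such a design, and $s(\mathcal R)$ the smallest size when all targets are single nodes.

Call two nodes $u,v$ *interchangeable in $\mathcal R$* if they are consecutive in two admissible orders that differ only by exchanging them, and these orders determine distinct members of $\mathcal R$. The next observation also underlies the classical lower bounds.

**Lemma 1.** *If $u,v$ are interchangeable in $\mathcal R$, every design that identifies $\mathcal R$ has a target containing exactly one of them.*

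*Proof.* Let $S$ be the set of nodes preceding both. In either order, the factors for $u$ and $v$ multiply to $P(x_u,x_v\mid x_S)$, and all other factors agree. Hence (2) is the same for the two representations if $\mathcal M$ contains both nodes or neither. ∎

## 3 Main Results

We begin with the general upper bounds, which are essentially classical, and a simple example.

**Proposition 1.** *(a) For every $P$, we have $e(\mathcal F(P))\le\lceil\log_2p\rceil$, and $s(\mathcal R)\le p-1$ for every set $\mathcal R$ of representations.*

*(b) For every $p\ge2$, there is a binary $P$ with $s(\mathcal N(P))=p-1$ and $e(\mathcal N(P))\ge\lceil\log_2p\rceil$. Every node has at most two parents in every representation of this $P$.*

Thus, under the natural parameter assumption alone, exactly one of the $p$ interventions of Gu et al. (2019) can be saved in the worst case. The example uses unfaithful representations. Excluding them changes the answer for binary data.

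**Theorem 1.** *Suppose that all variables are binary.*

*(a) A node with at least four parents in one member of $\mathcal F(P)$ has the same parents in every member.*

*(b) For every $P$, we have $e(\mathcal F(P))\le2$ and $s(\mathcal F(P))\le\lfloor3p/4\rfloor$. For every $p\ge3$, some $P$ attains both bounds.*

Theorem 1 has no exceptional set of parameters beyond the requirement of faithfulness. Our main result shows that it does not extend to variables with a bounded number of levels.

**Theorem 2.** *Let $p\ge6$.*

*(a) There is a distribution $P$ with at most four levels per variable such that*
$$
e(\mathcal F(P))\ge\lceil\log_2p\rceil-1,\qquad e(\mathcal F(P)\cap\mathcal N(P))\ge\lceil\log_2p\rceil-2.
$$

*(b) There is a distribution $P$ with at most sixteen levels per variable such that*
$$
s(\mathcal F(P))\ge2\lfloor p/2\rfloor-2,\qquad s(\mathcal F(P)\cap\mathcal N(P))\ge2\lfloor p/2\rfloor-4.
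$$

**Remark 1.** Under a design smaller than these bounds, two distinct DAGs give the same distribution for all the data, whatever the sample sizes. Any estimator of the DAG then errs with probability at least $1/2$ under one of them. Gu et al. (2019, Remark 3) propose splitting a network into components with observational data and then perturbing every node of each component. With sixteen levels, no use of the observational data can guarantee to spare more than three nodes of a component, even under faithfulness.

**Remark 2.** The networks in Theorem 2 are dense, but they also give nearly sharp bounds for sparse networks. If a faithful representation has at most $d$ parents per node, its skeleton is $(d+1)$-colorable. Lemma 9 then gives
$$
e(\mathcal F(P))\le\lceil\log_2(d+1)\rceil,\qquad s(\mathcal F(P))\le p-\frac{p}{d+1}.
$$
Suppose that $d+1\ge6$ is even and divides $p$. Independent copies of our networks on $d+1$ nodes give the lower bounds $\lceil\log_2(d+1)\rceil-1$ with four levels and $p-2p/(d+1)$ with sixteen.

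## 4 Construction

By Lemma 1, we need a large set of pairwise interchangeable nodes in a network with no conditional independence relations. We use the familiar fact that a latent variable and a draw from its posterior are exchangeable given the data. A related reversibility underlies the complementary priors of Hinton et al. (2006). Here the symmetry is applied along a nested sequence of data sets, so that the role of the latent variable can be handed from one node to another.

A *spin* is a variable with values $\pm1$. A conditional distribution of a spin $\sigma$ is *logistic* if it equals $\exp(\sigma\eta)/(2\cosh\eta)$, with $\eta$ affine in the conditioning spins. Each $X_j$ will be a vector of two or four spins, said to be *held* by node $j$.

A joint distribution of spins is *compatible* with an order of the nodes if it is a product of logistic conditional distributions, one for each spin, each conditioning only on spins held by earlier nodes. In that case the spins of a node are independent given the earlier nodes, and their joint conditional distribution has the form (1). Hence the order is admissible.

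### 4.1 Relay orders

Fix $N\ge2$. The *ordinary nodes* are the pairs $(n,i)$ with $1\le n\le N$ and $i\in\{1,2\}$, and their *standard order* is lexicographic. The two nodes of the group $V_n=\{(n,1),(n,2)\}$ are *mates*. We write $\bar u$ for the mate of $u$.

Choose a parity. Let the *class* $K$ consist of the groups $V_n$ with $n$ of that parity, together with one extra node $z$. Let $C$ be the union of the other groups.

A *relay* is a sequence $w_1,\ldots,w_k$ in $K$ such that $w_k=z$ and $w_1,\ldots,w_{k-1}$ lie in groups of strictly increasing index. It defines *relay orders* as follows:

1. Start with $N$ consecutive slots, slot $n$ holding $V_n$.
2. Move $w_1$ to the front, before all slots.
3. For each $i<k$, put $w_{i+1}$ in the slot vacated by $w_i$.

Slots holding groups of $C$ are arranged in the standard order. The other slots, called the slots of $K$, may be arranged either way. Note that every ordinary node lies in its own slot or earlier.

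Any two nodes $u,v\in K$ share a slot for a suitable relay. After exchanging their names if necessary, take
$$
\begin{cases}
(z)&\text{if }v=\bar u,\\
(\bar u,z)&\text{if }v=z,\\
(\bar u,v,z)&\text{if }v\text{ lies in a later group than }u.
\end{cases} \tag{3}
$$

### 4.2 The ladder distribution

Define a graph on $K$, the *ladder*. Join each node to its mate, join $(n,i)$ to $(n+2,i)$ by a *rail edge*, and join $z$ to both nodes of the last group of $K$. A *ladder distribution* has one spin $\sigma_u$ at each $u\in K$ and is proportional to
$$
\exp\Big(\sum_{uv}J_{uv}\sigma_u\sigma_v\Big).
$$
The sum is over the edges of the ladder, and the $J_{uv}$ are real parameters.

**Lemma 2.** *Every ladder distribution is compatible with every relay order.*

*Proof.* Place the nodes of $K$ one at a time, and call a placed node *exposed* if it has an unplaced neighbor. We claim that at most three nodes are exposed at any time.

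Just before slot $n$ of $K$, the placed nodes are those of the earlier groups and one further relay node $w$. Only $w$ and the two nodes of $V_{n-2}$, if that group exists, can be exposed. Now place the first node of the slot. Either this node or $w$ lies in $V_n$, so its rail neighbor in $V_{n-2}$ is not exposed. Again at most three nodes are exposed, which proves the claim.

The marginal distribution of the placed spins is the product of the edge factors among them and a positive function $g$ of the exposed spins. The function $g$ is unchanged by flipping all spins. Since it has at most three arguments, the multilinear expansion of $\log g$ has terms of degree zero and two only. (This is the star–triangle transformation; see Fisher 1959.) The logarithm of the marginal is therefore quadratic, so the last placed spin is logistic given the earlier ones. ∎

### 4.3 The relay distribution

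Give each $u\in K$ two spins $a_u,t_u$, and each $y\in C$ one spin $c_y$. For $y=(n,i)\in C$, put $y^-=(n-1,i)\in K$. For real parameters $\alpha_y,\gamma_y,\delta_y$ and $\tau=\pm1$, define
$$
q_y(c_y\mid a,\tau)=\frac{\exp\{c_y(\delta_y+\gamma_ya_{y^-}+\alpha_y\tau)\}}{2\cosh(\delta_y+\gamma_ya_{y^-}+\alpha_y\tau)},
$$
omitting the term $\gamma_ya_{y^-}$ if $n=1$. For $R\subset C$, let
$$
W_R(\tau)=\frac12\prod_{y\in R}q_y(c_y\mid a,\tau),\qquad Z_R=W_R(1)+W_R(-1),\qquad\rho_R(\tau)=\frac{W_R(\tau)}{Z_R}.
$$
Thus $\rho_R$ is the posterior distribution of a uniform spin $\tau$, given the pairs $(a_{y^-},c_y)$ for $y\in R$. It is logistic. Indeed, each $y$ contributes to its log-odds the term $2\alpha_yc_y$ and a function of the single spin $a_{y^-}$, and every function of one spin is affine.

For ordinary $u\in K$, let $R(u)$ be the set of nodes of $C$ in groups earlier than that of $u$. Let $R(z)=C$. Given a ladder distribution $\mu$ for the spins $a$, the *relay distribution* is
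$$
Q(a,c,t)=\mu(a)\,Z_C\prod_{u\in K}\rho_{R(u)}(t_u). \tag{4}
$$
This is a probability distribution, since $Z_C$ is a distribution of $c$ for each $a$.

**Lemma 3.** *The distribution $Q$ is compatible with every relay order.*

*Proof.* For a relay $w_1,\ldots,w_k$, put $R_0=\varnothing$ and $R_i=R(w_i)$. These sets are nested, and
$$
\rho_{R_{i-1}}(\tau)\prod_{y\in R_i\setminus R_{i-1}}q_y(c_y\mid a,\tau)=\frac{W_{R_i}(\tau)}{Z_{R_{i-1}}}=\rho_{R_i}(\tau)\frac{Z_{R_i}}{Z_{R_{i-1}}}.
$$
Take $\tau=t_{w_i}$ and multiply over $i$. The ratios telescope to $Z_C/Z_\varnothing=Z_C$, so
$$
Q=\mu(a)\prod_{i=1}^k\Big\{\rho_{R_{i-1}}(t_{w_i})\prod_{y\in R_i\setminus R_{i-1}}q_y(c_y\mid a,t_{w_i})\Big\}\prod_{u\in K\setminus\{w_1,\ldots,w_k\}}\rho_{R(u)}(t_u). \tag{5}
$$

We check that each factor conditions only on earlier nodes.

- Lemma 2 handles $\mu$, and the factor for $t_{w_1}$ is uniform.
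- The factor for the $t$-spin of a node placed in slot $n$ involves only nodes from groups of index less than $n$. All of them precede that slot.
- A node $y\in R_i\setminus R_{i-1}$ stays in its own slot, which comes after both $w_i$ and $y^-$. ∎

### 4.4 The two networks

**Network A** has $2N+1$ nodes with four levels each. Let $K$ be the odd class, and draw $(a,c,t)$ from (4). Give each $y\in C$ a second spin $b_y$. Given $(a,c,t)$, the spins $b_y$ are independent and logistic. The regressors of $b_y$ are the spins $a_u$ and $c_u$ of the ordinary nodes $u$ that precede $y$ in the standard order, with free coefficients. The *eligible orders* of this network are the relay orders.

**Network B** has $2N+2$ nodes with sixteen levels each. It uses both classes, $K$ and $K'$, with extra nodes $z$ and $z'$. It is the independent product of the following:

- for each class, a relay distribution with $\mu$ uniform;
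- for each class, a ladder distribution on new spins;
- two new spins $\sigma,\sigma'$, held by $z,z'$, with distribution proportional to $\exp(J\sigma\sigma')$.

Every node holds four spins. An *eligible order* consists of $z'$ followed by a relay order for $K$, or of $z$ followed by a relay order for $K'$.

**Lemma 4.** *In both networks, every eligible order is admissible for all parameter values.*

*Proof.* For Network A, apply Lemma 3. The regressors of $b_y$ precede $y$ because every ordinary node lies in its own slot or earlier, and the slots of $C$ are in standard order.

For Network B, consider $z'$ followed by a relay order for $K$. It suffices to check each independent factor. Lemmas 2 and 3 cover the two factors for $K$. The order induced on $K'$ is that of the relay $(z')$, so Lemma 2 covers its ladder. The pair $(\sigma,\sigma')$ is compatible with any order.

For the relay distribution of $K'$, use (5) with the relay $(z')$. The spin $t_{z'}$ is uniform and comes first. Every other $u\in K'$ is in its own slot, so the arguments of $\rho_{R(u)}$ precede it. The only possible difficulty is that $y$ may precede $y^-$. In that case, write
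$$
\tfrac12\,q_y(c_y\mid a,t_{z'})=P(c_y\mid t_{z'})\,P(a_{y^-}\mid c_y,t_{z'}),
$$
where $\tfrac12$ is the factor of $\mu$ for $a_{y^-}$. The first factor on the right conditions on one spin and is therefore logistic. The second is logistic because the logarithm of the left side is quadratic in the three spins. Distinct nodes $y$ have distinct $y^-$, so these replacements can be made simultaneously. ∎

### 4.5 Faithfulness and naturalness

The probabilities in both networks are real-analytic functions of the parameters, which range over a Euclidean space. An analytic function that is not identically zero vanishes only on a null set. Hence, to exclude finitely many analytic identities for almost all parameters, it suffices to violate each at one parameter value. This follows the approach of Meek (1995).

**Lemma 5.** *Let $i,j$ be distinct nodes outside a set $S$. Suppose that they do not lie on a common ladder, or that a ladder path avoiding $S$ joins them. Then, for some parameter value, there are spins $\sigma_i,\sigma_j$ held by $i,j$ such that $P(\sigma_j=1\mid x_i,x_S)$ depends on $x_i$ only through $\sigma_i$ and is strictly increasing in $\sigma_i$ for every $x_S$.*

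*Proof.* Set the parameters listed below to one and all others to zero. Up to exchanging $i$ and $j$, the following cases cover all pairs.

1. If $i,j$ lie on a common ladder, use the couplings along the path.
2. If $i\in R(j)$ in a relay distribution, use $\alpha_i$. The distribution is then proportional to $\exp(c_i\sum_{u:\,i\in R(u)}t_u)$.
3. In Network A, if $j\in C$ and $i$ precedes $j$ in the standard order, use the coefficient of $i$ in the regression for $b_j$.
4. In Network B, if $\{i,j\}=\{z,z'\}$, use $J$.

In each case the dependent spins form a tree with positive couplings, with at most one spin at each node. The path from $i$ to $j$ in this tree avoids $S$. Conditioning on or summing over spins outside the path contributes only single-spin factors. The joint table of the two end spins is thus a product of positive diagonal matrices and $2\times2$ coupling matrices with positive determinants. Its determinant is positive, which gives the assertion. ∎

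**Lemma 6.** *For almost all parameters, neither network satisfies any relation $X_i\perp X_j\mid X_S$.*

*Proof.* By Lemma 5, it remains to consider two nodes of a class $K$ for which every ladder path between them meets $S$. They are not mates, so we may assume that $i\in V_n$ and $j\in U$, where $U$ consists of $z$ and the groups of $K$ after $V_n$.

The set $U$ is connected in the ladder and contains a neighbor of $i$. Therefore $m=|S\cap U|\ge1$. In particular $U\ne\{z\}$, so there is a node $y\in V_{n+1}$ with $y^-=i$. Moreover, $y\in R(u)$ exactly when $u\in U$.

Set $\alpha_y=1$, $\gamma_y=\delta_y=\lambda$, and all other parameters to zero. Then $(a_i,c_y,t_U)$ is independent of the remaining spins, and the spins $t_U$ are independent and identically distributed given $(a_i,c_y)$. Let $E$ be the event that $t_u=1$ for all $u\in S\cap U$ and, if $y\in S$, that $c_y=1$.

Given $a_i=-1$, the spin $c_y$ is uniform, and each $t_u$ with $u\in U$ equals $c_y$ with probability $\kappa=1/\{1+\exp(-2)\}>1/2$. Hence
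$$
P(t_j=1\mid a_i=-1,E)=
\begin{cases}
\kappa&\text{if }y\in S,\\[4pt]
\dfrac{\kappa^{m+1}+(1-\kappa)^{m+1}}{\kappa^m+(1-\kappa)^m}&\text{if }y\notin S.
\end{cases}
$$
Both values are free of $\lambda$, and both exceed $1/2$ because $m\ge1$.

Given $a_i=1$, we have $q_y(1\mid a,\tau)\to1$ for both values of $\tau$ as $\lambda\to\infty$. In the limit, $c_y=1$ and the spins $t_U$ are independent and uniform. Thus $P(t_j=1\mid a_i=1,E)\to1/2$, and the conditional independence fails for large $\lambda$. ∎

Call an eligible order *connected* if, on each ladder, every node except the last has a later neighbor.

**Lemma 7.** *(a) For almost all parameters, every connected eligible order determines a natural representation.*

*(b) If $u,v\in K$ are not joined by a rail edge, they share a slot in two connected eligible orders that differ only by exchanging them.*

*Proof.* (a) Let $i$ precede $j$, and let $S$ be the set of predecessors of $i$. Setting $X_i=x_i$ gives $X_j$ the distribution
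$$
\sum_{x_S}P(x_S)P(x_j\mid x_i,x_S),
$$
which is analytic in the parameters. If $i,j$ lie on a common ladder, following later neighbors leads from each of them to its last node. Some path between them therefore avoids $S$. So Lemma 5 applies to every pair, and it gives a parameter value at which the displayed distribution varies with $x_i$.

(b) Use the relay (3). The node $w_1$ has a later neighbor. The last slot of $K$ holds two adjacent nodes, so either arrangement of it is acceptable.

Consider any other slot of $K$. A relay node there has a later neighbor, namely its mate or, in the case of $z$, a node of the last group. A node $(n,i)$ outside the relay has the later neighbor $(n+2,i)$, unless that neighbor is a relay node. There are two cases.

- The slot contains a relay node. Then the exception can occur only if the slot is $\{u,v\}$ and $uv$ is a rail edge, which is excluded.
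- The slot contains two mates. Then the exception affects at most one of them, and we put that one first, so that its mate is a later neighbor.

When $u,v$ are themselves mates, the relay is $(z)$ and no exception occurs. Thus the slot $\{u,v\}$ can always be arranged either way. In Network B, the other ladder is ordered by the relay $(z')$ and satisfies the condition for the same reason. ∎

*Proof of Theorem 2.* Choose parameters outside the null sets of Lemmas 6 and 7. By Lemmas 4 and 6, every eligible order determines a complete DAG that is a faithful representation, and distinct orders determine distinct DAGs. By (3), any two nodes of $K$ are interchangeable in $\mathcal F(P)$. By Lemma 7, they are interchangeable in $\mathcal F(P)\cap\mathcal N(P)$ unless a rail edge joins them.

Label each node by the set of targets containing it. Lemma 1 shows that a design identifying $\mathcal F(P)$ gives distinct labels to the nodes of $K$. Since rail edges form no triangle, a design identifying $\mathcal F(P)\cap\mathcal N(P)$ uses each label at most twice on $K$. In Network B, the same statements hold for $K'$.

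For (a), take Network A with $N=\lfloor(p-1)/2\rfloor$. Then $|K|\ge N+1\ge p/2$. A design with $k$ targets has at most $2^k$ labels, so $2^k\ge p/2$ for the first bound and $2^k\ge p/4$ for the second.

For (b), take Network B with $N=\lfloor p/2\rfloor-1$. All untargeted nodes have the same label. Among the $2\lfloor p/2\rfloor$ nodes, at most one per class can be untargeted for the first bound, and at most two per class for the second.

If either network has only $p-1$ nodes, append an independent binary variable. ∎

## 5 Discussions

We have shown that the worst-case value of the multi-logit assumption for experimental design depends strongly on the number of levels. For faithful binary networks, it reduces the number of experiments from $\lceil\log_2p\rceil$ to two. With four levels it saves at most one experiment, and with sixteen it saves at most two of the $p-1$ single-node interventions. The requirement in Gu et al. (2019) that every node be perturbed is therefore optimal up to an additive constant for their model, even if faithfulness is added to their assumptions.

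The lower bounds have three limitations. They concern specially constructed distributions and say nothing about typical parameters. They assume that the targets are fixed before any experiment is observed. Finally, they do not require the distributions after intervention to be faithful.

We have not determined whether a bounded number of experiments suffices with three levels, which is the only case where the order of growth remains unknown. Other open questions are the smallest number of levels that forces $p-O(1)$ single-node interventions, and the worst-case cost of sequential designs with more than two levels.

## Appendix: Upper Bounds and Binary Networks

The first lemma concerns removing a sink, that is, a node without children. Its graphical part is closely related to the covered edge reversals of Chickering (1995).

**Lemma 8.** *Let $P$ be faithful to DAGs $\mathcal G$ and $\mathcal H$, and let $u$ be a sink of $\mathcal G$. Then the marginal distribution without $X_u$ is faithful to both $\mathcal G-u$ and $\mathcal H-u$. If $w_1,\ldots,w_k$ are the children of $u$ in $\mathcal H$, in topological order, then*
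$$
\Pi^{\mathcal H}_{w_i}=\Pi^{\mathcal H}_u\cup\{u,w_1,\ldots,w_{i-1}\}. \tag{6}
$$

*Proof.* Deleting a sink leaves the $d$-separations among the other nodes unchanged. The induced subgraphs $\mathcal G-u$ and $\mathcal H-u$ have the same skeleton and v-structures. This proves the first assertion.

Every parent $v\ne u$ of $w_i$ in $\mathcal H$ is adjacent to $u$, since otherwise $v\to w_i\leftarrow u$ would be a v-structure of $\mathcal H$ only. Every neighbor $v\ne w_i$ of $u$ is adjacent to $w_i$, since otherwise $v\to u\leftarrow w_i$ would be a v-structure of $\mathcal G$ only. Thus the parents of $w_i$ other than $u$ are exactly the neighbors of $u$ that precede $w_i$. ∎

The next lemma uses the coloring design of Hauser and Bühlmann (2014). We include a proof because we need it for each fixed $P$, without assumptions on the interventional distributions.

**Lemma 9.** *If the edges whose direction varies over $\mathcal F(P)$ form a $k$-colorable graph, then $e(\mathcal F(P))\le\lceil\log_2k\rceil$ and $s(\mathcal F(P))\le p-\lceil p/k\rceil$.*

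*Proof.* We first prove the following claim by induction on $p$. If $P$ is faithful to DAGs $\mathcal G,\mathcal H$, with arbitrary conditional distributions, and $F_{\mathcal G,\mathcal M}=F_{\mathcal H,\mathcal M}=F$, then all edges between $\mathcal M$ and its complement have the same direction in both DAGs.

Since $F_{\mathcal G,\mathcal M}F_{\mathcal G,\mathcal M^c}=P$, and likewise for $\mathcal H$, the hypothesis is symmetric in $\mathcal M$ and $\mathcal M^c$. We may therefore assume that $\mathcal M$ contains a sink $u$ of $\mathcal G$. Then $F$ does not depend on $x_u$.

Assign independent uniform values to $X_{\mathcal M}$. The resulting distribution is proportional to $F$, so under it $X_u$ is independent of all the other variables jointly. It also retains the conditional distribution $P(x_j\mid x_{\Pi_j^{\mathcal H}})$ of each $j\notin\mathcal M$. By faithfulness, this conditional distribution depends on every parent, so $u\notin\Pi_j^{\mathcal H}$.

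Hence all edges between $u$ and $\mathcal M^c$ point into $u$ in both DAGs. Deleting $u$ changes no factor of $F$ in either DAG, so Lemma 8 and induction prove the claim.

It follows that a design identifies $\mathcal F(P)$ if each edge of varying direction has exactly one end in some target. For the first bound, take one target for each binary digit of the colors. For the second, target every node outside a largest color class. ∎

*Proof of Proposition 1.* (a) The bound on $e$ is Lemma 9 with $k=p$. The target $\{j\}$ reveals the function $P(x_j\mid x_{\Pi_j^{\mathcal G}})=P/F_{\mathcal G,\{j\}}$. Once $p-1$ such factors are known, the last follows by division. Each factor determines its parent set.

(b) Let $P$ be the Markov chain of spins proportional to $\exp(\sum_{j<p}x_jx_{j+1})$. Every marginal is again a symmetric Markov chain with positive couplings. Given any set of other variables, $X_j$ is therefore logistic, with positive coefficients on the nearest given variable on each side and no other regressors. So every order is admissible, and every node has at most two parents.

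To verify naturalness, write each mechanism as $X_j=\operatorname{sign}(\eta_j+\xi_j)$, where $\eta_j$ is the linear predictor and the $\xi_j$ are independent logistic noises. Compare the interventions $X_i=1$ and $X_i=-1$ using the same noises. Every variable is at least as large under the first. If a parent of $j\ne i$ differs with positive probability, so does $\eta_j$, and hence so does $X_j$. Every descendant of $i$ thus has a strictly larger mean under the first intervention.

Any two variables are dependent, and they can be placed first in either order. All pairs are therefore interchangeable in $\mathcal N(P)$, and Lemma 1 gives both lower bounds. ∎

*Proof of Theorem 1.* (a) We prove a stronger statement by induction on $p$. Suppose that a binary $P$ is faithful to DAGs $\mathcal G,\mathcal H$, and that in both DAGs every node with at least three parents is logistic. Then $|\Pi_j^{\mathcal G}|\ge4$ implies $\Pi_j^{\mathcal G}\subset\Pi_j^{\mathcal H}$. Equality follows by exchanging the DAGs.

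Let $u$ be a sink of $\mathcal G$ with $d$ parents. We claim that if $u$ has children $w_1,\ldots,w_k$ in $\mathcal H$, with $k\ge1$, then $d\le3$.

Suppose instead that $d\ge4$. Put $w=w_k$ and $A=\Pi_w^{\mathcal H}$. Let $v=w_{k-1}$ if $k\ge2$, and $v=u$ otherwise. By (6),
$$
A\cup\{w\}=\Pi_u^{\mathcal G}\cup\{u\},\qquad |A|=d,\qquad\Pi_v^{\mathcal H}=A\setminus\{v\}.
$$
Both $v$ and $w$ have at least three parents in $\mathcal H$, so both are logistic. Choose $u'\in A\setminus\{u\}$ such that $v\in\{u,u'\}$. Code the variables by $0$ and $1$, and let $\Delta_i$ denote the difference between $x_i=1$ and $x_i=0$. Apply $\Delta_u\Delta_{u'}$ to
$$
\log P(x_A,x_w)=\log P(x_{A\setminus\{v\}})+\log P(x_v\mid x_{A\setminus\{v\}})+\log P(x_w\mid x_A).
$$
The left side gives a constant, because its $\Delta_u$ difference is the affine log-odds of $u$ in $\mathcal G$. The first term on the right gives zero, because it is free of $x_v$. The second gives a constant, because its $\Delta_v$ difference is affine. Consequently $\Delta_u\Delta_{u'}\log\{1+\exp(\eta)\}$ is constant, where $\eta=\beta_0+\sum_{i\in A}\beta_ix_i$ is the log-odds of $w$. By faithfulness, $\beta_i\ne0$ for all $i\in A$.

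Put $B=\exp(\beta_u)$ and $B'=\exp(\beta_{u'})$, and let $y$ be the value of $\exp(\eta)$ at $x_u=x_{u'}=0$. Then, for a constant $\kappa$,
$$
(1+BB'y)(1+y)=\kappa(1+By)(1+B'y).
$$
As the remaining $d-2\ge2$ parents vary, $y$ takes at least three values. The two quadratics are therefore identical. Their constant terms give $\kappa=1$, and their linear terms give $(B-1)(B'-1)=0$. This contradiction proves the claim.

The claim gives the required inclusion at $u$. To apply induction to the other nodes, delete $u$. The mechanisms in $\mathcal G-u$ are unchanged. In $\mathcal H-u$, only those of the children of $u$ change. By the claim and (6), these nodes are left with at most two parents, so they need not be logistic. Together with Lemma 8, this verifies the induction hypothesis and proves (a).

(b) Fix $\mathcal G\in\mathcal F(P)$. By (a), every edge of varying direction points in $\mathcal G$ into a node with at most three parents. Greedy coloring of the graph of these edges, along a topological order of $\mathcal G$, uses at most four colors. Lemma 9 gives both upper bounds.

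For sharpness, split the nodes into $\lceil p/4\rceil$ independent blocks, all of size four except possibly one smaller block. Give each block a spin distribution proportional to $\exp(\sum_{i<j}J_{ij}x_ix_j)$. Every proper marginal has at most three spins and is invariant under flipping them all, so its logarithm is quadratic. Hence every order is admissible.

For almost all $J$, no conditional independence holds within a block, as is seen by making a single $J_{ij}$ nonzero. Any two nodes of a block are then interchangeable in $\mathcal F(P)$. By Lemma 1, a single-node design must target all but one node of each block, which makes $p-\lceil p/4\rceil=\lfloor3p/4\rfloor$ nodes. For $p\ge3$, some block has at least three nodes, and one target cannot separate all their pairs. ∎
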